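# Non-asymptotic Identification of Process Noise Dynamics Using Multiple Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed linear system has two sets of Markov parameters, one for its input and one for its unmeasured process noise. When the noise is Gaussian, no stationary record determines the second set. We ask how many trajectories started at rest are needed to learn it. For $N$ trajectories of length $T$ and fixed input, output and noise dimensions, we show that the minimax squared error, normalized by the squared gain of the system, is at least of order $\min\{1,\log T/\sqrt N\}$ and at most of order $\log T\sqrt{\log\log T/N}$. Thus $\log^2T$ trajectories are necessary and, up to a factor $\log\log T$, sufficient. The upper bound places no condition on the order, poles or zeros of the system, and it is attained by a streaming algorithm in nearly linear time. The lower bound holds even for finite impulse responses much shorter than the trajectories.

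## 1 Introduction

Finite-sample theory for system identification has concentrated on the response of a system to its inputs [1, 2]. Filtering and disturbance rejection also depend on its response to noise, which is not measured. We study this second response for the linear time-invariant system

$$
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_vv_t. \tag{1}
$$

The state $x_t\in\mathbb R^n$ is hidden, while the output $y_t\in\mathbb R^p$ and input $u_t\in\mathbb R^m$ are recorded. The input, the process noise $w_t\in\mathbb R^q$ and the measurement noise $v_t$ are independent standard Gaussian white sequences, with their levels absorbed into the matrices. We allow $m=0$.

Zheng and Li [1] collect $N$ rollouts of length $T$, each started from $x_0=0$. They bound the least-squares error for the input Markov parameters once $N$ exceeds a multiple of $mT$. Their bound involves a second sequence, $F=(0,CB_w,CAB_w,\dots)$, which they do not estimate.

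There is a classical obstacle to estimating it. A stationary Gaussian record reveals only the power spectrum of the noise. It cannot distinguish the impulse responses $(0,1,-2)$ and $(0,2,-1)$, and in general it does not determine the noise covariances [3, 4]. Finite-sample results for partially observed systems accordingly learn an innovations model [5, 6, 7]. The covariance $B_wB_w^\top$ itself has been studied when the state is measured [8].

A rollout that starts at rest is not stationary, which suggests the following question.

> Can $F$ be learned from the data set of [1], and how many rollouts does this take?

Identifiability follows from a displacement identity in the sense of [9]. The same principle underlies blind channel identification from cyclostationary or zero-padded signals [10, 11]. The number of rollouts is less clear. The sequence $F$ has of order $T$ unknown entries, each rollout contains only one reset, and standard bounds for the sample covariance are informative only when $N\gtrsim pT$. We know of no earlier guarantee for $F$ with $N$ sublinear in $T$, and of no lower bound that grows with $T$.

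**Contributions:** First, we learn $F$ from $O(\log^2T\log\log T)$ rollouts; see Table 1. The estimator runs a restricted form of Oja's iteration [12] at every node of a tree of frequency bands, with all nodes sharing the same rollouts. Second, we prove that every estimator needs $\Omega(\log^2T)$ rollouts. Our proofs draw on several existing ideas: assembling phases from local correlations [13], synchronizing scale by scale [14], determinant potentials for stochastic subspace iterations [15], and information percolation [16, 17].

**Table 1.** Noise models learned in finite-sample analyses of partially observed systems.

| Work | Data | Noise quantity learned | Rollouts |
|---|---|---|---|
| This work | Rollouts from rest | $F$, for any order, poles and zeros | $\log^2T$, sharp up to $\log\log T$ |
| Zheng and Li [1] | Rollouts from rest | None | At least linear in $T$ |
| He et al. [7] | Rollouts from rest | Markov parameters of an innovations model | At least linear in $T$ |
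| Xin et al. [6] | Multiple rollouts | Kalman gain at one time | At least linear in the regression window |
| Tsiamis and Pappas [5] | One trajectory | Steady-state Kalman gain | Not applicable |

**Organization:** Section 2 formulates the problem and describes the estimator. Section 3 states both bounds and derives them from four propositions, which are proved in the appendix. Section 4 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The orthogonal projector onto $V$ is $P_V$, and $X^*$ is the conjugate transpose of $X$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A standard complex Gaussian matrix has independent circularly symmetric entries of variance one.

## 2 Problem Statement

Fix $T\ge2$ and stack the Markov parameters vertically:

$$
G=\operatorname{col}(D,CB,\dots,CA^{T-2}B),\qquad F=\operatorname{col}(0,CB_w,\dots,CA^{T-2}B_w).
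$$

Put $k=m+q$ and $H=[\,G\;\;F\,]\in\mathbb R^{pT\times k}$. Rotating $w_t$ leaves its law unchanged, so we measure the error of $\hat F\in\mathbb R^{pT\times q}$ by

$$
d(\hat F,F)=\min_{O^\top O=I_q}\|\hat F-FO\|_{\rm F},
$$

where $O$ is $q\times q$. For $q=1$, this identifies two impulse responses only if they agree up to a global sign.

### 2.1 Data collection and the displacement identity

We observe the inputs and outputs of $N$ independent rollouts with $x_0=0$. For one rollout let $y=\operatorname{col}(y_0,\dots,y_{T-1})$. Let $Z$ be the block shift $Zy=\operatorname{col}(0,y_0,\dots,y_{T-2})$, and let $E=\operatorname{col}(D_v,0,\dots,0)$. Then

$$
y=\sum_{t=0}^{T-1}Z^t(Gu_t+Fw_t+Ev_t).
$$

Define $M=yy^\top-Zyy^\top Z^\top$. The $T$-th power of $Z$ vanishes, so telescoping gives

$$
\mathbb EM=GG^\top+FF^\top+EE^\top,\qquad \mathbb E\,yu_0^\top=G. \tag{2}
$$

The first block of $F$ is zero, and all other blocks of $E$ are zero. The law of a rollout therefore determines $G$, $D_vD_v^\top$ and $FF^\top$, and hence determines $F$ up to $O$.

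Let $\Sigma=\mathbb E\,yy^\top$. We denote by $\mathcal S(\kappa)$ the class of systems (1), of any order, with $\|\Sigma\|\le\kappa$. This condition bounds the squared gain from $(u,w,v)$ to $y$ over the horizon. The estimator is given $\kappa$ and $q$.

### 2.2 Estimation procedure

**A tree of frequency bands.** Split $\{0,\dots,T-1\}$ into two intervals whose sizes differ by at most one, and continue down to singletons. The internal nodes of this tree occupy $L=\lceil\log_2T\rceil$ levels. For a node $J$, define

$$
V_J=\Big\{a\in\mathbb C^{pT}:\ a_t=\sum_{j\in J}c_je^{2\pi\mathrm ijt/T}\text{ for some }c_j\in\mathbb C^p,\ \ a_0=0\Big\},\qquad \nu_J=\frac{11\kappa|J|}{T}.
$$

We have $\dim V_J=p(|J|-1)$. If $J$ has children $J_1,J_2$, there is thus an orthogonal decomposition

$$
V_J=V_{J_1}\oplus V_{J_2}\oplus U_J,\qquad \dim U_J=p. \tag{3}
$$

Each node stores a matrix $X_J$ with orthonormal columns in $V_J$, whose range we call $\mathcal X_J$. If $\dim V_J\le2k$, we fix $\mathcal X_J=V_J$ and put $Q_J=0$. The other nodes are *active*. For these, $X_J$ has $2k$ columns and is initialized arbitrarily, and $Q_J$ denotes the projector onto the orthogonal complement of $\mathcal X_J$ in

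$$
\mathcal X_J+\mathcal X_{J_1}+\mathcal X_{J_2}+U_J .
$$

The rank of $Q_J$ is at most $r=4k+p$.

**Streaming updates.** Given a new rollout and a step size $\eta$, update all active nodes simultaneously by

$$
X_J\leftarrow\operatorname{orth}\Big(X_J+\eta\,Q_J\big(\nu_J^{-1}MX_J+4\,\Xi_J\big)\Big). \tag{4}
$$

Here $\Xi_J$ is a fresh standard complex Gaussian matrix, and orth orthonormalizes the columns. The updates are grouped into epochs $j=1,2,\dots$, with step sizes and lengths

$$
\eta_j=\frac{2^{-j}}{35r},\qquad N_j=\Big\lceil\frac{\ell}{r\eta_j^2}\Big\rceil,\qquad\text{where }\ \ell=\log(1+18Lr/k).
$$

Epoch $j$ picks one of its $N_j$ updates uniformly at random and returns the state of the whole tree just before that update. The next epoch starts from this state. We run as many complete epochs as fit into $N/2$ rollouts, possibly none.

**Read-out.** Let the columns of $\Pi$ be a real orthonormal basis for the span of the real and imaginary parts of the columns of $X_{\rm root}$. Using the $N'\ge N/2$ unused rollouts, compute

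$$
\hat g=\frac1{N'}\sum_i\Pi^\top y^{(i)}u_0^{(i)\top},\qquad \bar S=\frac1{N'}\sum_i\Pi^\top M^{(i)}\Pi-\hat g\hat g^\top .
$$

Keep the $q$ largest positive eigenvalues of $\bar S$, or all positive ones if there are fewer, and set the rest to zero. Write the result as $\hat f\hat f^\top$, where $\hat f$ has $q$ columns. The estimate is $\hat F=\Pi\hat f$.

**Remark 1 (Role of the reset).** Suppose that $x_0$ is instead an independent centered Gaussian vector with covariance $P_0$. In the blocks of (2) with both time indices positive, $B_wB_w^\top$ is then replaced by $B_wB_w^\top+AP_0A^\top-P_0$. This matrix vanishes when $P_0$ is the steady-state covariance of the noise-driven state.

## 3 Results on Learning the Noise Markov Parameters

### 3.1 Theoretical bounds on the estimation error

**Theorem 3.1.** *Let $T\ge2$ and $N\ge2k$. For every system in $\mathcal S(\kappa)$, the estimator of Section 2.2 satisfies*

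$$
\mathbb E\,d(\hat F,F)^2\lesssim\kappa\,k\,L\sqrt{\frac{(p+k)\log(2pL)}{N}},\qquad L=\lceil\log_2T\rceil .
$$

**Theorem 3.2.** *Let $T\ge2$, $N\ge1$, $p,q\ge1$ and $m\ge0$. Every estimator $\hat F$ satisfies*

$$
\sup_{\mathcal S(\kappa)}\mathbb E\,d(\hat F,F)^2\gtrsim\kappa\min\Big\{1,\frac{\log T}{\sqrt N}\Big\}.
$$

*This remains true if $G=0$, $D_v$ is known, and $A$ is nilpotent of size at most $\sqrt T$.*

For fixed $p,k$, small $\epsilon$ and large $T$, the number of rollouts needed for mean squared error $\epsilon\kappa$ therefore lies between constant multiples of

$$
\frac{\log^2T}{\epsilon^2}\qquad\text{and}\qquad\frac{\log^2T\,\log\log T}{\epsilon^2}.
$$

Several features of these bounds deserve comment.

- *Stable and unstable systems.* For a stable system, $\kappa$ can be taken to be the squared $\mathcal H_\infty$ norm, independently of $T$. In general $\|\Sigma\|^{1/2}\le\|D_v\|+\sum_t(\|G_t\|+\|F_t\|)$, where $G_t,F_t$ are the blocks of $G,F$. If these blocks are $O(\rho^t)$ for some $\rho>1$ and $\|F\|_{\rm F}$ has order $\rho^T$, one can take $\kappa$ of order $\|F\|_{\rm F}^2$. Theorem 3.1 then bounds the relative error.

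- *Computation.* In Fourier coordinates, node $J$ handles $O(p+k)$ vectors of length $p|J|$. One rollout costs $O(pT(p+k)^2\log T)$ operations, and $M$ is never formed.

- *Sharpness.* The two error bounds differ by a factor $\sqrt{\log\log T}$, which we have not removed. We make no claim of optimality in $p$ and $k$, and the numerical constants are not tuned.

Since $F=\mathcal OB_w$ for $\mathcal O=\operatorname{col}(0,C,\dots,CA^{T-2})$, the estimate transfers to state space.

**Corollary 3.1 (Recovery of the noise input matrix).** *Let $\hat{\mathcal O}$ be any estimate of $\mathcal O$ with full column rank, and put $\hat B_w=\hat{\mathcal O}^\dagger\hat F$. Then*

$$
d(\hat B_w,B_w)\le\frac{d(\hat F,F)+\|\hat{\mathcal O}-\mathcal O\|\,\|B_w\|_{\rm F}}{\sigma_{\min}(\hat{\mathcal O})}.
$$

Indeed, $\hat B_w-B_wO=\hat{\mathcal O}^\dagger\big(\hat F-FO+(\mathcal O-\hat{\mathcal O})B_wO\big)$.

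### 3.2 Proof of Theorem 3.1

The starting point is that the fluctuations of $M$ within a band are proportional to the width of the band. The lemma and the three propositions below are proved in Appendix A.

**Lemma 3.1.** *For $a,b\in V_J$,*

$$
\mathbb E\,a^*Mb=a^*HH^\top b,\qquad \mathbb E|a^*Mb|^2\le\nu_J^2\|a\|^2\|b\|^2 .
$$

*In particular, $\|P_{V_J}H\|^2\le\nu_J$.*

Nodes on one level are disjoint, so the sum of $\nu_J$ over all internal nodes is at most $\bar\nu=11\kappa L$. We track the energy missed at a node and the total energy available to the updates:

$$
\varepsilon_J=\|P_{V_J}H\|_{\rm F}^2-\|X_J^*H\|_{\rm F}^2,\qquad R=\sum_J\|Q_JH\|_{\rm F}^2 .
$$

At an inactive node, $\varepsilon_J=0$. At an active node, $\mathcal X_J\oplus\operatorname{range}Q_J$ contains the mutually orthogonal spaces $\mathcal X_{J_1},\mathcal X_{J_2},U_J$. By (3), this gives $\varepsilon_J\le\varepsilon_{J_1}+\varepsilon_{J_2}+\|Q_JH\|_{\rm F}^2$. Iterating down the tree, we obtain in every state

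$$
\varepsilon_{\rm root}\le R,\qquad \sum_J\varepsilon_J\le LR. \tag{5}
$$

The next proposition controls each node separately, whatever the states of its children. This is why all levels can share the same rollouts.

**Proposition 3.1.** *Let $J$ be active, $0<\eta\le1/16$ and $\tau=4k\eta$. Define*

$$
\Phi_J=\log\det\big(\tau I_k+\nu_J^{-1}H^\top X_JX_J^*H\big).
$$

*Conditionally on the current state, the value $\Phi_J^+$ after the update (4) satisfies*

$$
\mathbb E\,\Phi_J^+\ge\Phi_J+\eta\,\nu_J^{-1}\|Q_JH\|_{\rm F}^2-34kr\eta^2 .
$$

**Proposition 3.2.** *Let $R_j$ be the value of $R$ after $j\ge0$ epochs. Then $\mathbb ER_j\le k\bar\nu\,2^{-j}$.*

**Proposition 3.3.** *If $N\ge2k$, the read-out satisfies*

$$
\mathbb E\,d(\hat F,F)^2\lesssim\mathbb E\,\varepsilon_{\rm root}+\kappa k^{3/2}/\sqrt N .
$$

To prove Theorem 3.1, let $j_*$ be the number of epochs run. Since $N_j\lesssim r\ell\,4^j$ and epoch $j_*+1$ does not fit, we have $N\lesssim r\ell\,4^{j_*}$. Proposition 3.2 and (5) give

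$$
\mathbb E\,\varepsilon_{\rm root}\lesssim\kappa kL\sqrt{r\ell/N}.
$$

Now apply Proposition 3.3, together with $r=4k+p$ and $\ell\lesssim\log(2pL)$. ∎

### 3.3 Proof of Theorem 3.2

We place energy of order $N^{-1/2}$ on each of about $\log T$ frequency scales, with random signs, and show that the signs cannot be recovered.

By scaling the output, we may take $\kappa=2$. It suffices to treat $p=q=1$, $G=0$ and $D_v=1$. Padding with zero rows and columns changes neither the information in the data nor the distances $d$ between hypotheses.

Let $T_0$ be a large absolute constant. For $T<T_0$, compare $F=0$ with the response whose only nonzero entry is $F_1=(4NT)^{-1/4}$. The Kullback–Leibler divergence of the second data law from the first is at most $NTF_1^4/4=1/16$. Le Cam's two-point bound gives risk $\gtrsim F_1^2$, which suffices for these $T$. From now on let $T\ge T_0$.

**The frequencies.** Put $b=2^{24}$ and $L_0=\lfloor\frac18\log_bT\rfloor$. For $1\le l\le L_0$, let $\mathcal G_l=\{1+ib^{-l}:0\le i<b^l\}$. Call a point of $\mathcal G_l$ a *site of level $l$* if, for every $1\le l'<l$, its distance from $\mathcal G_{l'}$ is at least

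$$
b^{-l'}\Big(b^{-(l-l')/8}+\frac1{bL_0}\Big).
$$

This radius is at least $b^{-l}$. Hence level $l'$ excludes at most a fraction $3(b^{-(l-l')/8}+1/(bL_0))$ of $\mathcal G_l$. The total excluded fraction is at most $3/7+3/b<1/2$.

For a site $K$ of level $l$, write $\omega_K$ for its position, and set

$$
\mu_K=b^{-l},\qquad\delta_K=\frac{\mu_K}{4bL_0},\qquad\mathcal B_K=[\omega_K-\delta_K,\omega_K+\delta_K].
$$

There are at most $2T^{1/8}$ sites, and $\mu_K\ge T^{-1/8}$. Moreover,

$$
\mu_{\rm tot}:=\sum_K\mu_K\ge L_0/2,\qquad\sum_K\mu_K^2\le2/b. \tag{6}
$$

Distinct sites with $\mu_K\ge\mu_{K'}$ satisfy

$$
|\omega_K-\omega_{K'}|\ge\max\{4\delta_K,\ \mu_K^{7/8}\mu_{K'}^{1/8}\}. \tag{7}
$$

In particular, the bands $\mathcal B_K\subset(0,\pi)$ are disjoint.

**The systems.** For a constant $0<s\le1/4$ to be chosen, set

$$
a^2=s\min\{1,L_0/\sqrt N\},\qquad\theta=a^2/L_0,
$$

so that $N\theta^2\le s^2$. Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, and let $t_0=\lfloor\sqrt T/2\rfloor$. Define a real sequence $\tilde f_K$ on $\mathbb Z$ by

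$$
\sum_t\tilde f_K(t)e^{-\mathrm i\omega t}=a\,e^{-\mathrm i\omega t_0}\chi\Big(\frac{|\omega|-\omega_K}{\delta_K}\Big),\qquad|\omega|\le\pi .
$$

These sequences are orthogonal, and $\|\tilde f_K\|^2=c_0\theta\mu_K$ for an absolute constant $c_0>0$.

Let $f_K$ be $\tilde f_K$ set to zero outside $0<t<2t_0$. Integration by parts gives $|\tilde f_K(t)|\le c_h\,a\,\delta_K(\delta_K|t-t_0|)^{-h}$ for every integer $h\ge1$. For $T_0$ large we have $\delta_K\ge T^{-1/4}$, and taking $h=50$ yields

$$
\|f_K-\tilde f_K\|_{\ell^1}\le\sqrt\theta\,T^{-10}. \tag{8}
$$

Draw independent uniform signs $\sigma_K$, and let $F=f_\sigma=\sum_K\sigma_Kf_K$. This response is realized by a shift register of size at most $\sqrt T$. By (8) and disjointness of the bands, its frequency response is bounded by $2a\le1$. Hence $\|\Sigma\|\le2$.

**Reduction to a graph.** We use the following consequence of a theorem of Abbe and Boix.

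**Lemma 3.2** ([16, Proposition 3.2 and Theorem 3.6]). *Put independent uniform signs $\sigma_i$ on the vertices of a finite graph. On each edge $e=\{i,j\}$ observe $z_e=\sqrt{\lambda_e}\,\sigma_i\sigma_j+\xi_e$, where the $\xi_e$ are independent standard Gaussians. Then, for $i\ne j$,*

$$
\mathbb E\big[\mathbb E(\sigma_i\sigma_j\mid z)^2\big]\le\sum_{\mathcal P}\prod_{e\in\mathcal P}\lambda_e,
$$

*where $\mathcal P$ ranges over the self-avoiding paths from $i$ to $j$.*

The cited theorem bounds the left side by the probability that $i$ and $j$ are connected when each edge is independently open with probability $\mathbb E\tanh^2(\lambda_e+\sqrt{\lambda_e}\xi_e)$. By the tower property, this number equals $\mathbb E\tanh(\lambda_e+\sqrt{\lambda_e}\xi_e)$. It is at most $\lambda_e$ because $\tanh$ is odd and 1-Lipschitz. A union bound over paths gives the stated form.

The next proposition, proved in Appendix B, puts the rollouts into this setting.

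**Proposition 3.4.** *There are a finite set of indices $\gamma$ and numbers $\lambda_{K\gamma}>0$ with the following properties.*

*(a) The $N$ rollouts can be simulated, without knowledge of $\sigma$, from*

$$
z_{K\gamma i}=\sqrt{\lambda_{K\gamma}}\,\sigma_K\zeta_{\gamma i}+\xi_{K\gamma i},\qquad 1\le i\le N,
$$

*where all $\zeta_{\gamma i}$ and $\xi_{K\gamma i}$ are independent standard Gaussians.*

*(b) The matrix with $W_{KK}=0$ and $W_{KK'}=3N\sum_\gamma\lambda_{K\gamma}\lambda_{K'\gamma}$ for $K\ne K'$ satisfies $\|W\|\lesssim s^2$.*

Fix $s$ so that $\|W\|\le1/2$. Reveal all the $|\zeta_{\gamma i}|$ in addition to $z$, and put $\bar\sigma_{KK'}=\mathbb E(\sigma_K\sigma_{K'}\mid z,|\zeta|)$. Conditionally on $|\zeta|$, Lemma 3.2 applies to the bipartite graph with vertices $K$ and $(\gamma,i)$. Its signs are $\sigma_K$ and $\operatorname{sign}\zeta_{\gamma i}$, and its edge strengths are $\lambda_{K\gamma}\zeta_{\gamma i}^2$.

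A self-avoiding path between two sites uses exactly two edges at each vertex $(\gamma,i)$ that it visits, and consecutive sites on the path are distinct. Averaging over $|\zeta|$ with $\mathbb E\zeta_{\gamma i}^4=3$ therefore gives

$$
\mathbb E\,\bar\sigma_{KK'}^2\le\sum_{h\ge0}(W^h)_{KK'}=[(I-W)^{-1}]_{KK'}.
$$

This also holds for $K=K'$, because of the term $h=0$.

Let $\hat\sigma$ be any sign estimate based on the rollouts, and put $\Omega=\sum_K\mu_K\sigma_K\hat\sigma_K$. By part (a), Cauchy–Schwarz, $\|(I-W)^{-1}\|\le2$ and (6),

$$
\mathbb E\,\Omega^2\le\sum_{K,K'}\mu_K\mu_{K'}\mathbb E|\bar\sigma_{KK'}|\le\mu_{\rm tot}\Big(2\sum_K\mu_K^2\Big)^{1/2}\le\frac{\mu_{\rm tot}^2}{4}.
$$

Writing $\tilde f_\sigma=\sum_K\sigma_K\tilde f_K$, we conclude that

$$
\mathbb E\min_\pm\|\tilde f_\sigma\pm\tilde f_{\hat\sigma}\|^2=2c_0\theta\,(\mu_{\rm tot}-\mathbb E|\Omega|)\ge c_0a^2/2 .
$$

By (8), truncation changes this distance by at most $4aT^{-9}$. Hence $\mathbb E\,d(f_{\hat\sigma},f_\sigma)^2\gtrsim a^2$ for $T_0$ large.

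Finally, given $\hat F$, choose $\hat\sigma$ to minimize $d(\hat F,f_{\hat\sigma})$. Then $d(f_{\hat\sigma},f_\sigma)\le2d(\hat F,f_\sigma)$. The risk of $\hat F$, averaged over $\sigma$, is thus $\gtrsim a^2\gtrsim\min\{1,\log T/\sqrt N\}$. ∎

## 4 Conclusions

Resetting the state is used in [1] to accommodate unstable systems. It also makes the response to unmeasured Gaussian noise learnable, including the phase that stationary data conceal. For a horizon $T$, the required number of rollouts is $\log^2T$, up to a factor $\log\log T$. It remains open to remove this factor and to find the optimal dependence on the dimensions. In view of Remark 1, it would also be useful to quantify the effect of an imperfect reset.

# Appendix

## A Proofs for the upper bound

### A.1 Proof of Lemma 3.1

Since $a_0=b_0=0$, the formula for the mean follows from (2).

The condition $a_0=0$ also makes $Z^\top a=\operatorname{col}(a_1,\dots,a_{T-1},0)$ a *cyclic* shift of $a$. This shift multiplies the $j$-th Fourier coefficient by $e^{2\pi\mathrm ij/T}$. Let $j_0$ be the midpoint of $J$, put $a'=e^{-2\pi\mathrm ij_0/T}Z^\top a$, and define $b'$ likewise. Then

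$$
\|a'\|=\|a\|,\qquad\|a-a'\|\le\pi|J|\,\|a\|/T,
$$

and the same holds for $b$. The two phase factors cancel, so

$$
a^*Mb=\big((a-a')^*y\big)(y^\top b)+(a'^*y)\big(y^\top(b-b')\big).
$$

For complex $c$, Gaussianity gives $\mathbb E|c^*y|^4\le3\kappa^2\|c\|^4$. By Hölder's inequality, the $L^2$ norm of $a^*Mb$ is at most $2\sqrt3\,\pi\kappa|J|\,\|a\|\|b\|/T$, and $2\sqrt3\,\pi<11$. Taking $a=b$ gives the last assertion. ∎

### A.2 Proof of Proposition 3.1

Drop the subscript $J$ and put

$$
h=\nu^{-1/2}P_VH,\qquad\alpha=h^*X\in\mathbb C^{k\times2k},\qquad\Lambda=h^*Qh .
$$

By Lemma 3.1, $0\preceq\Lambda\preceq I$. Also $\operatorname{tr}\Lambda=\nu^{-1}\|QH\|_{\rm F}^2$ and $\Phi=\varphi(\alpha)$, where $\varphi(\beta)=\log\det(\tau I+\beta\beta^*)$.

*Step 1: orthonormalization.* Let $\Delta=\eta Q(\nu^{-1}MX+4\Xi)$ and $\tilde\alpha=h^*(X+\Delta)$. Since $X^*\Delta=0$, the Gram matrix of $X+\Delta$ is $S=I+\Delta^*\Delta$. Sylvester's determinant identity gives

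$$
\det(I+\tau^{-1}\tilde\alpha S^{-1}\tilde\alpha^*)=\frac{\det(S+\tau^{-1}\tilde\alpha^*\tilde\alpha)}{\det S}\ge\det(I+\tau^{-1}\tilde\alpha\tilde\alpha^*)\,e^{-\|\Delta\|_{\rm F}^2}.
$$

Thus $\Phi^+\ge\varphi(\tilde\alpha)-\|\Delta\|_{\rm F}^2$. In an orthonormal basis for the range of $Q$, the matrix $\Delta$ has at most $2kr$ entries. Each has second moment at most $17\eta^2$, by Lemma 3.1. Hence

$$
\mathbb E\,\Phi^+\ge\mathbb E\,\varphi(\tilde\alpha)-34kr\eta^2. \tag{9}
$$

*Step 2: sampling noise.* Write $\tilde\alpha=\alpha'+\mathcal E$, where

$$
\alpha'=(I+\eta\Lambda)\alpha+4\eta h^*Q\Xi,\qquad\mathcal E=\eta h^*Q(\nu^{-1}M-hh^*)X .
$$

The matrix $\mathcal E$ is independent of $\alpha'$. By Lemma 3.1, it is centered and $\mathbb E\|\mathcal E\|_{\rm F}^2\le2k\eta^2\operatorname{tr}\Lambda$.

At any point $\beta$, with $\Gamma=\tau I+\beta\beta^*$, the second derivative of $\varphi$ along $\mathcal E$ equals

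$$
2\|\Gamma^{-1/2}\mathcal E\|_{\rm F}^2-\|\Gamma^{-1/2}(\mathcal E\beta^*+\beta\mathcal E^*)\Gamma^{-1/2}\|_{\rm F}^2 .
$$

Since $\|\Gamma^{-1/2}\beta\|\le1$, this is at least $-2\|\mathcal E\|_{\rm F}^2/\tau$. Taylor's formula and $\tau=4k\eta$ give

$$
\mathbb E\,\varphi(\tilde\alpha)\ge\mathbb E\,\varphi(\alpha')-\tfrac12\eta\operatorname{tr}\Lambda. \tag{10}
$$

*Step 3: drift and added noise.* Right multiplication by a unitary matrix preserves both $\varphi$ and the law of $\Xi$. We may therefore assume that $\alpha=[\,\alpha_1\;\;0\,]$ with $k\times k$ blocks. Then $\alpha'$ has the law of

$$
\big[\,(I+\eta\Lambda)\alpha_1+4\eta\Lambda^{1/2}\Xi_1\quad\ 4\eta\Lambda^{1/2}\Xi_2\,\big],
$$

where $\Xi_1,\Xi_2$ are independent $k\times k$ standard complex Gaussian matrices.

Replace $\Xi_1$ by $z\Xi_1$ with $z\in\mathbb C$. By Cauchy–Binet, $e^{\varphi}$ becomes a sum of squared moduli of polynomials in $z$, so $\varphi$ is subharmonic in $z$. Its average over $|z|=1$ is at least its value at $z=0$, and the law of $\Xi_1$ is invariant under these rotations. It follows that

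$$
\mathbb E\,\varphi(\alpha')\ge\log\det\Gamma_0+\mathbb E\log\det(I+Y),
$$

where

$$
\Gamma_0=\tau I+(I+\eta\Lambda)\alpha\alpha^*(I+\eta\Lambda),\qquad Y=16\eta^2\,\Xi_2^*\Theta\,\Xi_2,\qquad\Theta=\Lambda^{1/2}\Gamma_0^{-1}\Lambda^{1/2}.
$$

We have $\mathbb E\operatorname{tr}Y=4\tau\eta\operatorname{tr}\Theta$. Using $\|\Theta\|\le1/\tau$ and $\eta\le1/16$, we also have

$$
\tfrac12\mathbb E\operatorname{tr}Y^2=\tfrac12(16\eta^2)^2\big(k^2\operatorname{tr}\Theta^2+k(\operatorname{tr}\Theta)^2\big)\le16\tau\eta^2\operatorname{tr}\Theta\le\tau\eta\operatorname{tr}\Theta .
$$

The inequalities $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$ now yield

$$
\mathbb E\,\varphi(\alpha')\ge\log\det\Gamma_0+3\tau\eta\operatorname{tr}\Theta\ge\log\det(\Gamma_0+3\tau\eta\Lambda).
$$

Since $(I+\eta\Lambda)^2\preceq I+3\eta\Lambda$, the last matrix dominates $(I+\eta\Lambda)(\tau I+\alpha\alpha^*)(I+\eta\Lambda)$. Therefore

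$$
\mathbb E\,\varphi(\alpha')\ge\varphi(\alpha)+2\log\det(I+\eta\Lambda)\ge\varphi(\alpha)+\tfrac32\eta\operatorname{tr}\Lambda .
$$

Combining this with (9) and (10) proves the proposition. ∎

### A.3 Proof of Proposition 3.2

Lemma 3.1 gives $\|Q_JH\|_{\rm F}^2\le k\nu_J$, so $R_0\le k\bar\nu$. Assume the claim for $j-1$, and write $\eta=\eta_j$ and $\tau=4k\eta$.

Consider an active node, with $\alpha$ and $\varepsilon_J$ evaluated at the start of epoch $j$. In the notation of A.2, its potential never exceeds $\log\det(\tau I+h^*h)$. The matrix $h^*h-\alpha\alpha^*$ is positive semidefinite with trace $\varepsilon_J/\nu_J$. By the arithmetic–geometric mean inequality, the total increase of $\Phi_J$ during the epoch is therefore at most

$$
k\log\Big(1+\frac{\varepsilon_J}{k\tau\nu_J}\Big).
$$

Sum Proposition 3.1 over the updates of the epoch, multiply by $\nu_J/(\eta N_j)$, and sum over the active nodes. Because the epoch returns a uniformly chosen state,

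$$
\mathbb ER_j\le34kr\eta\,\bar\nu+\frac{k}{\eta N_j}\,\mathbb E\sum_J\nu_J\log\Big(1+\frac{\varepsilon_J}{k\tau\nu_J}\Big).
$$

The function $x\log(1+c/x)$ is nondecreasing in $x>0$ for $c\ge0$. Together with Jensen's inequality, (5) and the induction hypothesis, this bounds the last expectation by

$$
\bar\nu\log\Big(1+\frac{L\,\mathbb ER_{j-1}}{k\tau\bar\nu}\Big)\le\bar\nu\log\Big(1+\frac{35Lr}{2k}\Big)\le\bar\nu\ell .
$$

Since $\ell/(\eta N_j)\le r\eta$, we obtain $\mathbb ER_j\le35kr\eta\,\bar\nu=k\bar\nu\,2^{-j}$. ∎

### A.4 Proof of Proposition 3.3

Condition on $\Pi$. It has at most $4k$ columns, all in $V_{\rm root}$, and their complex span contains $\mathcal X_{\rm root}$. The columns of $F$ lie in $V_{\rm root}$, so $\|(I-\Pi\Pi^\top)F\|_{\rm F}^2\le\varepsilon_{\rm root}$. With $f=\Pi^\top F$, Pythagoras' theorem gives

$$
d(\hat F,F)^2\le\varepsilon_{\rm root}+d(\hat f,f)^2. \tag{11}
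$$

Put $g=\Pi^\top G$, $S=ff^\top$ and $\hat S=\hat f\hat f^\top$. By Lemma 3.1, each entry of the average of $\Pi^\top M^{(i)}\Pi$ differs from the corresponding entry of $S+gg^\top$ by at most $11\kappa/\sqrt{N'}$ in $L^2$. Moreover, $\|g\|^2\le\kappa$ and $\mathbb E\|\hat g-g\|_{\rm F}^2\le12\kappa k^2/N'$.

Expand $\hat g\hat g^\top-gg^\top$ in $\hat g-g$. The quadratic term has nuclear norm $\|\hat g-g\|_{\rm F}^2$. For all other error terms use $\|\cdot\|_*\le2\sqrt k\,\|\cdot\|_{\rm F}$. Since $N'\ge N/2\ge k$, this gives

$$
\mathbb E\|\bar S-S\|_*\lesssim\kappa\Big(\frac{k^{3/2}}{\sqrt{N'}}+\frac{k^2}{N'}\Big)\lesssim\frac{\kappa k^{3/2}}{\sqrt N}. \tag{12}
$$

By Lidskii's theorem [18], the nuclear distance between two symmetric matrices is at least the $\ell^1$ distance between their ordered eigenvalues. Hence $\hat S$ is nearest to $\bar S$ in nuclear norm among positive semidefinite matrices of rank at most $q$. It follows that $\|\hat S-S\|_*\le2\|\bar S-S\|_*$.

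The matrices $f^\top\hat f$ and $S^{1/2}\hat S^{1/2}$ have the same nonzero singular values. Therefore

$$
d(\hat f,f)^2=\operatorname{tr}S+\operatorname{tr}\hat S-2\|S^{1/2}\hat S^{1/2}\|_*\le\|S^{1/2}-\hat S^{1/2}\|_{\rm F}^2\le\|S-\hat S\|_* .
$$

The last step is the Powers–Størmer inequality [19], which holds for all positive semidefinite $S,\hat S$. Combining this with (11) and (12) finishes the proof. ∎

## B Proof of Proposition 3.4

Throughout, $\langle x\rangle=\max\{x,1/x\}$. Note that $\langle xx'\rangle\le\langle x\rangle\langle x'\rangle$.

### B.1 Proof of part (a)

We expand the process noise in functions localized in both time and frequency. Fix a smooth real function $\phi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\phi(2^{-j}x)^2=1$ for $x\ge1$. The indices are the pairs $\gamma=(j,\vartheta)$ with $0\le j\le L$ and $\vartheta\in(\pi2^{-j}\mathbb Z)\cap(-\pi,\pi]$. Set $\mu_\gamma=2^{-j}$, $\omega_\gamma=|\vartheta|$, and

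$$
\psi_\gamma(t)=2^{-(j+1)/2}\,\phi\big(2^{-j}(t+1)\big)(\cos\vartheta t+\sin\vartheta t).
$$

There are at most $8T$ indices, and $\mu_\gamma\ge1/(2T)$. Each $\psi_\gamma$ vanishes for $t<0$ and satisfies $\|\psi_\gamma\|^2\le2$.

The product of the trigonometric factors at $t$ and $t'$ is $\cos\vartheta(t-t')+\sin\vartheta(t+t')$. Its sum over $\vartheta$ is $2^{j+1}$ if $t\equiv t'\pmod{2^{j+1}}$, and zero otherwise. The window at scale $j$ is shorter than $2^{j+1}$, so

$$
\sum_\gamma\psi_\gamma(t)\psi_\gamma(t')=\mathbf 1_{t=t'},\qquad 0\le t,t'<T .
$$

Thus $\sum_\gamma\zeta_{\gamma i}\psi_\gamma$ is zero at negative times and standard white noise on $\{0,\dots,T-1\}$. Let $g_{K\gamma}\in\mathbb R^T$ be the restriction of $f_K*\psi_\gamma$ to this interval. Since $f_K$ is causal, the rollouts have the law of

$$
y^{(i)}=\sum_{K,\gamma}\sigma_K\zeta_{\gamma i}\,g_{K\gamma}+v^{(i)}. \tag{13}
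$$

By Poisson summation, the Fourier transform of $\psi_\gamma$ satisfies

$$
|\hat\psi_\gamma(\pm\omega)|^2\lesssim\mu_\gamma^{-1}\big(1+|\omega-\omega_\gamma|/\mu_\gamma\big)^{-10},\qquad 0\le\omega\le\pi .
$$

Parseval's identity then gives

$$
\|\tilde f_K*\psi_\gamma\|^2\lesssim e_{K\gamma}:=\theta\,\frac{\mu_K}{\mu_\gamma}\Big(1+\frac{\operatorname{dist}(\omega_\gamma,\mathcal B_K)}{\mu_\gamma}\Big)^{-10}.
$$

Note that $e_{K\gamma}\gtrsim\theta T^{-11}$. Introduce the weights

$$
\beta_{K\gamma}=\langle\mu_\gamma/\mu_K\rangle^{1/8}\big(1+|\omega_\gamma-\omega_K|/\mu_\gamma\big)^2\ge1 .
$$

Summing first over frequencies and then over scales shows that $\sum_\gamma\beta_{K\gamma}^{-1}\lesssim1$.

Let $x_{K\gamma}$ be real numbers. For different $K$, the sequences $\sum_\gamma x_{K\gamma}\tilde f_K*\psi_\gamma$ have disjoint spectra and are therefore orthogonal in $\ell^2(\mathbb Z)$. Apply Cauchy–Schwarz with the weights $\beta_{K\gamma}$ to each of them. For the truncation errors use (8) and the fact that there are at most $16T^{9/8}$ pairs $(K,\gamma)$. We obtain

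$$
\Big\|\sum_{K,\gamma}x_{K\gamma}g_{K\gamma}\Big\|^2\lesssim\sum_{K,\gamma}\big(\beta_{K\gamma}e_{K\gamma}+\theta T^{-18}\big)x_{K\gamma}^2\lesssim\sum_{K,\gamma}\beta_{K\gamma}e_{K\gamma}x_{K\gamma}^2 .
$$

Define $\lambda_{K\gamma}=c_1\beta_{K\gamma}e_{K\gamma}$ with a large absolute constant $c_1$. The matrix $\mathcal A$ with columns $g_{K\gamma}/\sqrt{\lambda_{K\gamma}}$ is then a contraction. Put $z_i=(z_{K\gamma i})_{K,\gamma}$, and let $\xi_i'$ be fresh standard Gaussian vectors. Given $\sigma$, the vectors

$$
\mathcal Az_i+(I-\mathcal A\mathcal A^\top)^{1/2}\xi_i'
$$

are independent and have the law (13). ∎

### B.2 Proof of part (b)

Fix $K\ne K'$ and put $\rho=|\omega_K-\omega_{K'}|$. For an index $\gamma$ with $\mu_\gamma=\mu$, let

$$
\rho_\gamma=|\omega_\gamma-\omega_K|+|\omega_\gamma-\omega_{K'}|\ge\rho .
$$

By (7), $\delta_K+\delta_{K'}\le\rho/2$. The distances from $\omega_\gamma$ to $\mathcal B_K$ and $\mathcal B_{K'}$ therefore add up to at least $\rho_\gamma/2$, and

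$$
\lambda_{K\gamma}\lambda_{K'\gamma}\lesssim\theta^2\,\frac{\mu_K\mu_{K'}}{\mu^2}\,\langle\mu/\mu_K\rangle^{1/8}\langle\mu/\mu_{K'}\rangle^{1/8}\,(1+\rho_\gamma/\mu)^{-6}.
$$

The last factor is at most $(1+\rho/\mu)^{-4}(1+|\omega_\gamma-\omega_K|/\mu)^{-2}$. Its sum over the indices of scale $\mu$ is thus $\lesssim(1+\rho/\mu)^{-4}$. We also have

$$
\mu^{-2}(1+\rho/\mu)^{-4}\le\rho^{-2}\langle\mu/\rho\rangle^{-2}.
$$

Now sum over the dyadic scales $\mu$, using $\langle\mu/\mu_K\rangle\le\langle\mu/\rho\rangle\langle\rho/\mu_K\rangle$ and its analogue for $K'$. Since $N\theta^2\le s^2$, we get

$$
W_{KK'}\lesssim s^2\,\frac{\mu_K\mu_{K'}}{\rho^2}\,\langle\rho/\mu_K\rangle^{1/8}\langle\rho/\mu_{K'}\rangle^{1/8}. \tag{14}
$$

Let $\bar\mu$ be the larger of $\mu_K,\mu_{K'}$, and write the smaller as $x\bar\mu$. By (7), $\rho\ge\rho_0:=\bar\mu x^{1/8}$. Since $\langle\rho_0/\mu_K\rangle\langle\rho_0/\mu_{K'}\rangle=1/x$, the bound (14) implies

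$$
W_{KK'}\lesssim s^2x^{5/8}(\rho_0/\rho)^{7/4}.
$$

Fix $K$ and let $K'\ne K$ range over one level. These sites are at least $\mu_{K'}$ apart, so $\sum_{K'}(\rho_0/\rho)^{7/4}\lesssim1+\rho_0/\mu_{K'}$. This is $\lesssim1$ when $\mu_{K'}\ge\mu_K$, and $\lesssim x^{-7/8}$ otherwise. Hence

$$
\sum_{K'\text{ in the level}}W_{KK'}\sqrt{\frac{\mu_{K'}}{\mu_K}}\lesssim
\begin{cases}s^2x^{1/8},&\mu_{K'}\ge\mu_K,\\ s^2x^{1/4},&\mu_{K'}<\mu_K.\end{cases}
$$

As $x$ runs through powers of $1/b$, both series converge. We conclude that $\sum_{K'}W_{KK'}\sqrt{\mu_{K'}}\lesssim s^2\sqrt{\mu_K}$ for every $K$. The matrix $W$ is symmetric with nonnegative entries, so Schur's test gives $\|W\|\lesssim s^2$. ∎
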